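# A Sharp Sparse Eigenvalue Threshold for Efficient Retention, Screening and Selection under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

*Abstract:* Multi-step variable selection relies on the idea that retaining a few signals, or screening out many noises, is easier than finding the whole model. We test this idea in the Gaussian linear model with $s$ signals and $p$ standardized predictors, any $\lceil Ks\rceil$ of which have a covariance matrix with least eigenvalue at least $\kappa$. Here $K\ge2$ and $\kappa>0$ are constants, and the full covariance matrix may be singular. Best subset selection is sign consistent on every such class under the usual sample size and minimum signal conditions. We show that for efficient procedures the three tasks share one threshold, $K\kappa=1$. Above it, alternating regularization and retention is sign consistent under conditions of the same order. Below it, assume the randomized exponential time hypothesis and fix $\delta>0$ and a large $s$. Then, in the worst case over the class, no procedure running in time $O(p^{\sqrt{\log s}})$ can name one signal with probability $p^{-1+\delta}$. Nor can it discard a fraction $\delta$ of the predictors and keep all signals with probability $\delta$. This remains true when the population covariances are given.

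## 1. Introduction

When predictors far outnumber observations, a sparse regression model can be identified only if small groups of predictors are not close to collinear. For a model with $s$ signals, a lower bound on the eigenvalues of all $2s\times2s$ principal submatrices of the covariance matrix is enough. Best subset selection needs no other restriction on the correlations (Wainwright, 2009a; Gao and Aragam, 2025), but it examines about $p^s$ models.

Practical methods ask for more. Sign consistency of Lasso (Tibshirani, 1996) rests on an irrepresentable condition (Zhao and Yu, 2006; Wainwright, 2009b). To weaken such requirements, multi-step methods begin with a more modest task. Fan and Lv (2008) first discard many noises while keeping every signal. Weng, Feng and Qiao (2013) first retain some of the signals and then leave them unpenalized. Both first steps are justified by assumptions on marginal correlations. It is natural to ask whether a better first step could do without these assumptions, and so give an efficient method that works whenever best subset selection does.

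Existing hardness results do not settle this question. Those of Natarajan (1995) and Foster, Karloff and Thaler (2015) concern fixed designs with no guarantee on sparse eigenvalues. The bounds of Zhang, Wainwright and Jordan (2014), Gupte, Vafa and Vaikuntanathan (2024) and Gao and Aragam (2025) describe the price of a small restricted eigenvalue. Under average-case conjectures, Kelner et al. (2024) and Buhai, Ding and Tiegel (2024) give Gaussian designs that need about $s^2$ observations; these become easy with more data. Closest to our work, Lin, Mirrokni and Woodruff (2026) use a small-set expansion hypothesis to bound the support size of efficient approximate least squares fits from below, in terms of a restricted condition number. They complement the algorithm of Axiotis and Sviridenko (2021).

In this paper, we determine how strong a lower bound on sparse eigenvalues must be for efficient variable selection. Let $\phi(m)$ be the least eigenvalue among the correlation matrices of $m$ predictors, where $m/s\ge2$ is fixed. Under the randomized exponential time hypothesis, the boundary is
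$$
\phi(m)=s/m .
$$
If $\phi(m)$ exceeds $s/m$ by a fixed margin, a logarithmic number of partially penalized Lasso fits recovers all signs, under sample size and signal conditions of the usual order. If the assumed bound falls short by a fixed margin, then on the worst design no polynomial-time procedure finds even one signal with probability $p^{-1+\delta}$, and none achieves sure screening. Additional observations do not help. Thus, in the worst case over these classes, the modest first steps are tractable only where the full problem is. To our knowledge, this is the first exact constant for the computational limit of variable selection under a sparse eigenvalue condition, and it rests on a standard worst-case assumption.

The positive half sharpens known arguments. The main contribution is the negative half, which requires hard instances in which *every* set of $m$ predictors is well conditioned from below.

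Section 2 gives the model, the statistical benchmark and the computational assumption. Section 3 states the two main theorems and describes the hard designs. Section 4 discusses what remains open. All proofs are collected after it.

## 2. Model Setup and Relevant Benchmarks

### 2.1. Model Setup and Notations

We observe independent copies of
$$
Y_i=X_i^T\beta+\varepsilon_i,\qquad X_i\sim N(0,\Sigma),\quad \varepsilon_i\sim N(0,\sigma^2),\qquad i=1,\dots,n,
$$
with $\varepsilon_i$ independent of $X_i\in\mathbb R^p$ and $\sigma>0$. The support of $\beta$ is $S$, and $|S|=s\ge1$. Predictors in $S$ are signals and the others are noises. Write $X$ for the design matrix, $Y$ for the response vector and $\hat\Sigma=X^TX/n$. Let $\beta^o$ be the least squares estimator with support restricted to $S$.

The vector of ones is $\mathbf 1$, the indicator vector of $S$ is $\mathbf 1_S$, and $\|h\|_0$ counts the nonzero entries of $h$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For a positive semidefinite $\Gamma$, put
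$$
\phi(m;\Gamma)=\min\{h^T\Gamma h:\ \|h\|_2=1,\ \|h\|_0\le m\}.
$$
Throughout, $K\ge2$ and $\kappa\in(0,1)$ are constants and $m=\lceil Ks\rceil$.

*Condition* 1. $\Sigma_{jj}=1$ for all $j$, and $\phi(m;\Sigma)\ge\kappa$.

*Condition* 2. $n\ge Cs\log p$ and $\min_{j\in S}|\beta_j|\ge C\sigma(\log p/n)^{1/2}$, for a sufficiently large $C=C(K,\kappa)$.

Condition 1 does not restrict marginal correlations with the response or large eigenvalues, and it allows $\Sigma$ to be singular. Condition 2 allows $\log p$ to grow as a power of $n$.

### 2.2. Best Subset Selection in Random Design

Best subset selection minimizes $\|Y-Xz\|_2$ over $\|z\|_0\le s$. The following is a version of a known result (Wainwright, 2009a).

**Proposition 1.** *Under Conditions 1 and 2, with probability at least $1-5/p$, best subset selection returns $\beta^o$, and $\mathrm{sign}(\beta^o)=\mathrm{sign}(\beta)$.*

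No relation between $K$ and $\kappa$ is needed. The threshold found below is therefore purely computational.

### 2.3. The Computational Assumption

A procedure is a randomized algorithm. In the lower bounds it may draw as many observations as its running time permits, rounded to any number of binary digits, and it pays for each digit it reads. We use the randomized exponential time hypothesis.

*Condition* 3. For some $c>0$, no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas on $N$ variables in time $O(2^{cN})$.

Calabro et al. (2008) proved that Condition 3 implies the same statement for formulas with at most one satisfying assignment. For any $\epsilon>0$, the sparsification lemma of Impagliazzo, Paturi and Zane (2001) rewrites a 3-CNF formula as a disjunction of at most $2^{\epsilon N}$ such formulas, on the same variables and with $O_\epsilon(N)$ clauses each. It takes time $2^{\epsilon N}N^{O(1)}$. Together these results give the only consequence of Condition 3 that we use.

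**(H)** *There are constants $c_0,C_0>0$ such that no randomized algorithm with running time $O(2^{c_0N})$ finds, with probability at least $1/2$, the satisfying assignment of every 3-CNF formula that has $N$ variables, at most $C_0N$ clauses and exactly one satisfying assignment.*

We call such formulas *admissible*.

## 3. Method and Theory

### 3.1. The Iterated Estimator

Start from $\hat R_0=\emptyset$ and repeat two steps for $t=1,2,\dots$

*Step 1.* (Regularization) Compute any minimizer
$$
\hat\beta^{(t)}\in\arg\min_z\Big\{(2n)^{-1}\|Y-Xz\|_2^2+\lambda_n\sum_{j\notin\hat R_{t-1}}|z_j|\Big\}.
$$

*Step 2.* (Retention) Set $\hat R_t=\{j:|\hat\beta^{(t)}_j|>\gamma_n\}$.

Step 1 is the regularization step of Weng, Feng and Qiao (2013). The retained set now comes from the previous fit, which makes the iteration the capped-$\ell_1$ relaxation of Zhang (2013). Each round is a convex quadratic program.

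### 3.2. Sign Consistency above the Threshold

**Theorem 1.** *Suppose $K\kappa>1$. There are constants $A_1,A_2$, depending only on $(K,\kappa)$, with the following property. Let $\lambda_n=A_1\sigma(\log p/n)^{1/2}$ and $\gamma_n=A_2\lambda_n$. Under Conditions 1 and 2,*
$$
\mathrm{pr}\big\{\hat\beta^{(t)}=\beta^o\text{ and }\mathrm{sign}(\hat\beta^{(t)})=\mathrm{sign}(\beta)\text{ for all }t\ge\log_2s+2\big\}\ge1-5/p .
$$

Since $s\le n$, the iteration can be stopped without knowing $s$.

Oliveira (2016) and Lecué and Mendelson (2017) used random sparsification to pass from sparse eigenvalues to the conditions needed by $\ell_1$ methods. Their argument applies when $K\kappa$ is a large constant. We sparsify only the coordinates outside the current model and keep track of the constant, which gives $K\kappa>1$.

### 3.3. Retention and Screening below the Threshold

**Theorem 2.** *Suppose $K\kappa<1$ and Condition 3 holds, and let $\delta\in(0,1)$. There is an $s_0$ such that, for each fixed $s\ge s_0$, no procedure with running time $O(p^{\sqrt{\log s}})$ achieves either of the following for all large $p$ and all models satisfying Condition 1 with $\beta=\mathbf 1_S$ and $\sigma=1$.*

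*(a) (Retention) It returns an index $\hat\jmath$ with $\mathrm{pr}(\hat\jmath\in S)\ge p^{-1+\delta}$.*

*(b) (Screening) It returns a set $\widehat{\mathcal M}$ with $|\widehat{\mathcal M}|\le(1-\delta)p$ and $\mathrm{pr}(S\subseteq\widehat{\mathcal M})\ge\delta$.*

*The conclusion holds even if the procedure is also given $\Sigma$ and $\Sigma\beta$ exactly.*

A blind guess is a signal with probability $s/p$, so the exponent $-1$ in (a) cannot be improved. On the same models, best subset selection succeeds with $O(s\log p)$ observations.

Part (a) excludes other weak guarantees as well.

- A list of at most $p^{1-2\delta}$ predictors cannot meet $S$ with probability $p^{-\delta}$, since a random member of the list would satisfy (a).
- An estimator cannot satisfy $\|\hat\beta-\beta\|_2\le(1-\delta)\|\beta\|_2$ with a fixed positive probability. On that event the set $\{j:\hat\beta_j\ge\delta\}$ meets $S$ and has at most $4s/\delta^2$ members.

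Call a task *tractable* if some procedure performs it for each $s$, all large $p$, and all models with $\sigma=1$ satisfying Conditions 1 and 2, in time polynomial in $(n,p)$ with degree independent of $s$. Since $\sqrt{\log s}$ is unbounded, the two theorems give the following.

**Corollary 1.** *Suppose $K\kappa\ne1$ and Condition 3 holds. Each of sign consistent selection, task (a) and task (b) is tractable if and only if $K\kappa>1$.*

### 3.4. The Hard Designs

We first encode a formula as a matching problem. For large $s$, set
$$
\rho=\lceil(\log s)^{2/3}\rceil,\qquad r_0=32\rho,\qquad r=2\rho^{12},\qquad M=r^3,\qquad g=s^2. \tag{1}
$$
A *label system* consists of groups $1,\dots,g$, a finite set $\mathcal L$ of labels, and a map $\pi_{ij}$ on $\mathcal L$ for each ordered pair $i\neq j$. A *node* is a pair $(i,a)$ of a group and a label. Nodes $(i,a)$ and $(j,a')$ of different groups *match* if $\pi_{ij}(a)=\pi_{ji}(a')$.

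**Proposition 2.** *There is a constant $C_1$ such that the following holds for all large $s$ and all $N\ge N_0(s)$. Let $L=2^{\lceil C_1N(\log\rho)/\rho\rceil}$. From an admissible formula on $N$ variables, a randomized algorithm builds a label system with $|\mathcal L|\le L$ in time $L^{O(1)}$. With probability at least $1/2$, one node in each group can be called true, and the others false, so that:*

*(i) Any two true nodes match.*

*(ii) For each $i$ and each set of $M'\le M$ labels, $\pi_{ij}$ is one-to-one on that set for all but at most $rM'$ indices $j$.*

*(iii) The matches involving a false node can be oriented so that there are no $r_0+r$ nodes, from distinct groups, with an arc from each of the first $r_0$ to each of the last $r$.*

*(iv) The satisfying assignment can be computed in time $N^{O(1)}$ from any $r_0$ true nodes.*

Next we turn a label system into a regression. Choose any $s$ groups, and from each any collection of nodes that includes the true one. These nodes are the predictors, and $S$ is the set of true nodes. Give node $(i,a)$ the unit vector
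$$
w_{ia}=(s-1)^{-1/2}\sum_{j\ne i}\mathrm{sign}(j-i)\,e_{\{i,j\},\,\pi_{ij}(a)} ,
$$
where $j$ runs over the chosen groups and the vectors $e$ are orthonormal. We may add dummy predictors, each with a new unit vector orthogonal to all the others. Let $W$ have these vectors as columns. By (i), $W\mathbf 1_S=0$.

Let $\eta=1/\lceil\sqrt s\rceil$, and let $\xi,\xi_0,\varepsilon_1$ be independent and standard normal. One observation is
$$
X_1=(1-\eta)^{1/2}W^T\xi+\eta^{1/2}\xi_0\mathbf 1,\qquad Y_1=s\eta^{1/2}\xi_0+\varepsilon_1 . \tag{2}
$$
Then $Y_1=X_1^T\mathbf 1_S+\varepsilon_1$, so $\beta=\mathbf 1_S$, and
$$
\Sigma=(1-\eta)W^TW+\eta\mathbf 1\mathbf 1^T,\qquad \Sigma\beta=s\eta\mathbf 1. \tag{3}
$$
Neither (2) nor (3) requires knowledge of $S$.

**Proposition 3.** *Under (i)–(iii), the matrix $\Sigma$ in (3) has unit diagonal and satisfies $\phi(m;\Sigma)\ge1/K-o(1)$ as $s\to\infty$. The $o(1)$ term depends only on $s$ and $K$.*

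The constant $1/K$ arises as follows. Among sparse vectors, $W$ shrinks only the direction $\mathbf 1_S$. The common factor $\xi_0$ gives a large variance to any combination whose coefficients do not sum to nearly zero. An $m$-sparse unit vector with zero sum has squared cosine at most $1-s/m$ with $\mathbf 1_S$, so a variance of about $s/m$ remains.

Several ingredients are borrowed. The passage from matching constraints to linear equations follows Arora et al. (1997). The case $M'=2$ of (ii) is the smoothness property used by Guruswami et al. (2016). Vector-valued encodings under Condition 3 appear in Guruswami et al. (2024). Manurangsi (2017) used the counting argument of Kővári, Sós and Turán (1954) in a hardness proof, as we do. What we add is a system that has (ii) for large sets together with (iii), and the eigenvalue bound that follows from them.

### 3.5. Connections to Marginal Methods and Lasso

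By (3), all predictors in a hard design have the same marginal correlation with the response. The strong signal set of Weng, Feng and Qiao (2013) is therefore empty. Theorem 2 shows that no efficient statistic can take the place of marginal correlation on all of these designs.

Equation (3) also gives $\Sigma_{S^cS}\Sigma_{SS}^{-1}\mathrm{sign}(\beta_S)=\mathbf 1$. The hard designs thus lie exactly on the boundary of the irrepresentable condition of Zhao and Yu (2006).

Finally, any $\lceil Ks\rceil$ columns of $\Sigma$ are linearly independent. Under Condition 3, it is therefore hard to find the $s$-sparse solution of a real linear system even when $s$ is an arbitrarily small fixed fraction of the size of the smallest dependent set of columns. For the analogous problem over finite fields, the NP-hardness result of Dumer, Micciancio and Sudan (2003) needs a fraction above one half, where uniqueness is no longer guaranteed.

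## 4. Discussion

Under Condition 3, a lower bound on sparse eigenvalues supports efficient selection when $m\phi(m)/s$ stays above one. When it stays below one, the bound supports neither retention nor screening. Assumptions such as those on marginal correlations are then needed by every efficient method. This is a worst-case statement, and retention can still help a great deal on particular designs.

Several questions are not answered here. We do not treat $K\kappa=1$ or $K<2$. The exponent $\sqrt{\log s}$ excludes polynomial time but is far below the exponent $s$ of exhaustive search. The largest sparse eigenvalue of our designs grows with $s$, so we do not show that the restricted isometry bound of Cai and Zhang (2014) is optimal for all efficient methods. Lastly, the theorem needs singular or nearly singular covariance matrices in the class. If the least eigenvalue of $\Sigma$ were at least a fixed power of $1/p$, ordinary least squares would succeed with polynomially many observations.

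## Proofs

We begin with an event used for Proposition 1 and Theorem 1. Fix $\zeta\in(0,1/2]$, and write $\omega=\sigma(\log p/n)^{1/2}$ and $v^o=X^T(Y-X\beta^o)/n$. Note that $v^o_S=0$. If the constant in Condition 2 is large enough in terms of $\zeta$, then with probability at least $1-5/p$,
$$
\phi(m;\hat\Sigma)\ge(1-\zeta)\kappa,\quad \max_j\hat\Sigma_{jj}\le1+\zeta,\quad \|v^o\|_\infty\le3\omega,\quad \|\beta^o-\beta\|_\infty\le3\omega/\sqrt\kappa. \tag{A1}
$$
To see this, let $|J|=\min(m,p)$. The singular values of $n^{-1/2}X_J\Sigma_{JJ}^{-1/2}$ lie within $(m/n)^{1/2}+x$ of one, except with probability $2e^{-nx^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $x=\zeta/6$ and a union bound over $J$ gives the first two inequalities, except with probability $1/p$. Given such an $X$, the coordinates of $v^o$ and of $\beta^o-\beta$ are centered normal, with variances at most $2\sigma^2/n$ and $2\sigma^2/(n\kappa)$. Each of the last two inequalities then fails with probability at most $2/p$.

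*Proof of Proposition 1.* Work on (A1) with $\zeta=1/2$. Condition 2 gives $\mathrm{sign}(\beta^o)=\mathrm{sign}(\beta)$, and $\beta^o$ is the unique minimizer among vectors supported on $S$. Suppose $\|z\|_0\le s$ and $z$ omits $u\ge1$ signals. Then $z$ uses at most $u$ noises, and $h=z-\beta^o$ is $2s$-sparse. Hence
$$
n^{-1}\big(\|Y-Xz\|_2^2-\|Y-X\beta^o\|_2^2\big)=h^T\hat\Sigma h-2h^Tv^o\ge(\kappa/2)\|h\|_2^2-6\omega\sqrt u\,\|h\|_2 .
$$
Since $\|h\|_2\ge\sqrt u\min_{j\in S}|\beta^o_j|$, the right side is positive under Condition 2. $\square$

**Lemma 1.** *Let $\Gamma$ be positive semidefinite, with $\phi(m;\Gamma)\ge\kappa_0>0$ and $\max_j\Gamma_{jj}\le d_0$. For every set $A$ with $|A|<m$ and every $h$,*
$$
h^T\Gamma h\ge\kappa_0\|h_A\|_2^2-\frac{d_0-\kappa_0}{m-|A|}\|h_{A^c}\|_1^2 .
$$

*Proof.* Let $Q=\Gamma-\kappa_0I$ and $t=m-|A|$, and let $v$ equal $h$ on $A^c$ and zero on $A$. We may assume $v\ne0$. Let $\chi_1,\dots,\chi_t$ be independent, each equal to $\|v\|_1\mathrm{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. The vector $x=h-v+t^{-1}\sum_i\chi_i$ is $m$-sparse and has mean $h$. Therefore
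$$
0\le E(x^TQx)=h^TQh+t^{-1}\{E(\chi_1^TQ\chi_1)-v^TQv\}.
$$
The claim follows from $E(\chi_1^TQ\chi_1)\le(d_0-\kappa_0)\|v\|_1^2$ and $-t^{-1}v^TQv\le\kappa_0\|v\|_2^2$. $\square$

*Proof of Theorem 1.* Define
$$
\nu=(1-\zeta)\kappa-\frac{1+\zeta-(1-\zeta)\kappa}{(K-1-\zeta)(1-\zeta)^2}.
$$
As $\zeta\to0$, $\nu\to(K\kappa-1)/(K-1)>0$. Fix $\zeta\le1/2$ with $\nu>0$, and set $\lambda_n=3\omega/\zeta$ and $\gamma_n=3\lambda_n/(\zeta\nu)$. Work on (A1). By Condition 2, $\beta^o$ has the correct signs and $\min_{j\in S}|\beta_j^o|\ge2\gamma_n$.

Let $\Delta_t$ be the size of the symmetric difference of $\hat R_t$ and $S$. Suppose that $\Delta_{t-1}\le s$ and $|\hat R_{t-1}\setminus S|\le\zeta s$, as is true for $t=1$. Put $A=S\cup\hat R_{t-1}$ and $h=\hat\beta^{(t)}-\beta^o$.

The optimality conditions read $\hat\Sigma h=v^o-\lambda_n\theta$, where $\theta$ vanishes on $\hat R_{t-1}$, $\|\theta\|_\infty\le1$, and $\theta_jh_j=|h_j|$ on $A^c$. Multiplying by $h^T$ gives
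$$
h^T\hat\Sigma h+(1-\zeta)\lambda_n\|h_{A^c}\|_1\le\lambda_n\|h_{S\setminus\hat R_{t-1}}\|_1+\zeta\lambda_n\|h_{\hat R_{t-1}\setminus S}\|_1\le\lambda_n\Delta_{t-1}^{1/2}\|h_A\|_2 . \tag{A2}
$$
In particular $\|h_{A^c}\|_1\le\sqrt s\,\|h_A\|_2/(1-\zeta)$. Since $m-|A|\ge(K-1-\zeta)s$, Lemma 1 gives $h^T\hat\Sigma h\ge\nu\|h_A\|_2^2$. Substituting in (A2),
$$
\|h_A\|_2\le\lambda_n\Delta_{t-1}^{1/2}/\nu,\qquad \|h_{A^c}\|_1\le2\lambda_n\Delta_{t-1}/\nu. \tag{A3}
$$
Every index on which $\hat R_t$ and $S$ differ has $|h_j|\ge\gamma_n$. Thus
$$
\Delta_t\le\|h_A\|_2^2/\gamma_n^2+\|h_{A^c}\|_1/\gamma_n\le(\zeta^2/9+2\zeta/3)\Delta_{t-1}\le\zeta\Delta_{t-1}.
$$
The induction hypothesis is preserved, and $\Delta_t=0$ once $t>\log_2s$. By (A3), $h=0$ in every later round. $\square$

The next lemma supplies the genericity needed for Proposition 2.

**Lemma 2.** *Let $q\ge2$, and let $f_1,\dots,f_g$ be independent random maps on a set of size at most $q^H$. Suppose that each map sends any two given distinct elements to the same value with probability at most $q^{-2w}$. Suppose also that $gM^2\le q^w$, and let $r'$ be an integer with $r'w\ge H+1$. Then, with probability at least $1-2/q^2$, for every subset of size $M'\le M$, fewer than $r'M'$ of the maps fail to be one-to-one on it.*

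*Proof.* Only $M'\ge2$ needs attention. Take a union bound over the subset and over $r'M'$ of the maps. The failure probability is at most
$$
\sum_{M'=2}^Mq^{HM'}(gM^2q^{-2w})^{r'M'}\le\sum_{M'\ge2}q^{-M'}\le2/q^2.\qquad\square
$$

*Proof of Proposition 2.* Set $\ell=\rho^2$ and $k=\rho^3$, so that $r=2k^4$. Let $q$ be a prime in $[M^2,2M^2]$ and let $\mathbb F$ be the field with $q$ elements. Then $\log q=O(\log\rho)$. Put
$$
d=3\lceil C_0N/k\rceil,\qquad D=3kd,\qquad b=\lceil N/k^3\rceil .
$$
We take $s$ large, and then $N$ large in terms of $s$. In particular $D\le12C_0N$.

*Step* I (polynomial equations). Divide the clauses into $k$ batches of at most $d/3$ clauses. Let $x_u\in\mathbb F^d$ hold a private copy of each variable that occurs in batch $u$. Impose the following equations:

- each used coordinate $x$ satisfies $x(x-1)=0$, and each unused coordinate is zero;
- for each clause, the product of the affine factors $1-(\text{literal})$ is zero;
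- successive copies of the same variable are equal.

There are at most $D$ equations. Each is a sum of polynomials of degree at most three that involve a single block $x_u$. We can therefore write the system as
$$
\sum_{u=1}^k\Phi_u(x_u)=0, \tag{A4}
$$
where each $\Phi_u:\mathbb F^d\to\mathbb F^D$ has degree at most three. It has exactly one solution $(x_1^*,\dots,x_k^*)$. Let $P^*$ be the polynomial of degree less than $k$, with coefficients in $\mathbb F^d$, such that $P^*(u)=x_u^*$ for $u=1,\dots,k$. Let $\Phi_0:\mathbb F^d\to\mathbb F^D$ append zeros.

*Step* II (the label system). A label is a pair $(y,B)$. Its *point part* is $y=(y_1,\dots,y_\ell)\in(\mathbb F^d)^\ell$. Its *curve part* $B=(B_0,\dots,B_k)$ consists of univariate polynomials with coefficients in $\mathbb F^b$, subject to
$$
\deg B_0<k,\qquad \deg B_u<3k\quad(1\le u\le k),\qquad \sum_{u=1}^kB_u(u)=0. \tag{A5}
$$
The number of labels satisfies
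$$
\log|\mathcal L|\le\{\ell d+3k(k+1)b\}\log q=O\{N(\log\rho)/\rho\}.
$$

For each group $j$, draw points $t_{j1},\dots,t_{j\ell}\in\mathbb F$ and a matrix $G_j\in\mathbb F^{b\times D}$, all independent and uniform. With $0\le u\le k$ and $1\le c\le\ell$, define
$$
\alpha_j(y)=\big(G_j\Phi_u(y_c)\big)_{u,c},\qquad \psi_j(B)=\big(B_u(t_{jc})\big)_{u,c}.
$$
Let $\pi_{ij}(y,B)$ be $(\alpha_j(y),\psi_j(B))$ if $i<j$, and $(\psi_j(B),\alpha_j(y))$ if $i>j$. A label $(y,B)$ in group $i$ then matches $(y',B')$ in group $j$ exactly when
$$
\alpha_j(y)=\psi_i(B')\quad\text{and}\quad\alpha_i(y')=\psi_j(B). \tag{A6}
$$
All of this can be tabulated in time $L^{O(1)}$.

The true label of group $i$ has $y_c=P^*(t_{ic})$ and $B_u=G_i\,\Phi_u\circ P^*$. It satisfies (A5) because of (A4). Any two true labels satisfy (A6), which proves (i).

*Step* III (two applications of Lemma 2). First consider scalar polynomials of degree less than $3k$, and let $f_j$ evaluate them at $t_{j1},\dots,t_{j\ell}$. Two distinct polynomials collide with probability at most $(3k/q)^\ell\le q^{-\ell/2}$. Since $\ell\ge(\log s)^{4/3}$, we have $gM^2\le q^{\ell/4}$. Lemma 2 applies with $H=3k$, $w=\ell/4$ and $r'=16\rho$.

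Next consider $(\mathbb F^D)^\ell$, and let $f_j$ apply $G_j$ to each of the $\ell$ components. Distinct elements collide with probability at most $q^{-b}$. Lemma 2 applies with $H=\ell D$, $w=b/2$ and $r'=k^4$. Indeed $gM^2\le q^{b/2}$ for large $N$, and $k^4b/2\ge N\rho^3/2\ge\ell D+1$.

Both conclusions hold with probability at least $1-4/q^2\ge1/2$, and we assume them from now on. The case $M'=2$ has two consequences.

**(F1)** The points of any $r_0$ groups take at least $3k$ distinct values. Otherwise a nonzero polynomial of degree less than $3k$ would vanish on all of them, and would collide with zero under $32\rho$ maps.

**(F2)** The matrices $G_j$ of any $r$ groups have no common nonzero null vector.

By (F1), the point parts of any $r_0$ true nodes determine $P^*$ by interpolation. This proves (iv).

For (ii), take $M'\le M$ labels. If $\pi_{ij}$ merges two of them, then $\alpha_j$ merges two distinct point parts or $\psi_j$ merges two distinct curve parts. The first happens for fewer than $k^4M'$ indices $j$, by the second application of Lemma 2 and the component $u=0$ of $\alpha_j$.

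For the second, regard a curve part as a vector of $(k+1)b$ scalar polynomials. A uniformly random linear combination of these coordinates merges two given distinct curve parts with probability at most $1/q$. Since $\binom M2<q$, some combination keeps all our distinct curve parts distinct. Whenever $\psi_j$ merges two curve parts, the corresponding scalar polynomials agree at all points of group $j$. By the first application of Lemma 2, this happens for fewer than $16\rho M'$ indices. As $k^4+16\rho\le r$, (ii) follows.

*Step* IV (proof of (iii)). Orient each match involving a false node so that its tail has a false point part or its head has a false curve part. This is always possible, because a false node is false in at least one part.

Suppose there are nodes $(y^i,B^i)$, $i\in I$, and $(y^j,B^j)$, $j\in J$, in distinct groups, with $|I|=r_0$, $|J|=r$ and every arc from $I$ to $J$ present. By (A6),
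$$
B_u^j(t_{ic})=G_j\Phi_u(y_c^i)\qquad(i\in I,\ j\in J,\ 0\le u\le k,\ 1\le c\le\ell). \tag{A7}
$$
By (F2), the matrix formed by stacking the $G_j$, $j\in J$, has a left inverse. Apply it to the stacked polynomials $(B_0^j)_{j\in J}$ and keep the first $d$ coordinates. By (A7) with $u=0$, the result is a polynomial $P$ of degree less than $k$ with $P(t_{ic})=y_c^i$ for all $i\in I$ and all $c$.

The polynomials $B_u^j$ and $G_j\,\Phi_u\circ P$ have degree less than $3k$. By (A7) and (F1) they agree at $3k$ points, so they are equal. The last constraint in (A5) now gives
$$
G_j\sum_{u=1}^k\Phi_u(P(u))=0\qquad(j\in J).
$$
By (F2), $(P(1),\dots,P(k))$ solves (A4), and hence $P=P^*$. So all the tails have true point parts and all the heads have true curve parts. This contradicts the choice of orientation. $\square$

*Proof of Proposition 3.* The diagonal of $\Sigma$ is one because the columns of $W$ are unit vectors. All asymptotic notation refers to $s\to\infty$ with $K$ fixed. The main task is to prove that
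$$
\|Wh\|_2^2\ge\{1-o(1)\}\|h\|_2^2-(\mathbf 1_S^Th)^2/s\qquad\text{whenever }\|h\|_0\le m. \tag{A8}
$$
Dummy columns are orthogonal to all the others, so we may ignore them in (A8). Let $J$ be the union of $S$ and the support of $h$, and put $\bar m=m+s$. Then $|J|\le\bar m=O(s)$. Let $J_i$ be the set of labels of group $i$ that occur in $J$, and let $m_i=|J_i|$. Call group $i$ *heavy* if $m_i>s^{1/3}$, and *light* otherwise. There are at most $\bar ms^{-1/3}$ heavy groups.

*Step* I (collisions in a heavy group). Fix a heavy group $i$. Let $c_{ij}$ be the probability that two independent uniform labels from $J_i$ are distinct and have the same image under $\pi_{ij}$. A fiber of $\pi_{ij}$ in $J_i$ of size $F$ satisfies $F(F-1)\le m_i^2c_{ij}$, so
$$
F\le1+m_i\sqrt{c_{ij}}. \tag{A9}
$$

Draw $M$ independent uniform labels from $J_i$. Let $Z_j$ count the unordered pairs of draws that are distinct labels with the same image under $\pi_{ij}$. Put $x=M^2c_{ij}$, so that $x/4\le EZ_j\le x/2$. Two pairs that share one draw both collide with probability at most $c_{ij}^{3/2}$, by (A9). Disjoint pairs are independent. Hence
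$$
EZ_j^2\le x+x^{3/2}+x^2\le3\max(x,x^2).
$$
The Cauchy–Schwarz inequality gives $\mathrm{pr}(Z_j>0)\ge\min(1,x)/48$. By (ii), at most $rM$ of the $Z_j$ are positive, whatever the draws. Taking expectations,
$$
\sum_{j\ne i}\min(1,M^2c_{ij})\le48rM. \tag{A10}
$$

*Drop* the pair of groups $\{i,j\}$ whenever $i$ is heavy and $c_{ij}>M^{-2}$, and *keep* all other pairs. By (A10), each group belongs to at most $48rM+\bar ms^{-1/3}=o(s)$ dropped pairs. For a heavy group $i$, (A10) also gives
$$
\sum_{j:\{i,j\}\text{ kept}}c_{ij}\le48r/M. \tag{A11}
$$
By (A9), the fibers of $\pi_{ij}$ in $J_i$ have size at most $1+m_i/M$ when $i$ is heavy and $\{i,j\}$ is kept.

*Step* II (expanding the quadratic form). With $z$ running over the values of the maps,
$$
\|Wh\|_2^2=\frac1{s-1}\sum_{i<j}\sum_z\Big(\sum_{a:\pi_{ij}(a)=z}h_{ia}-\sum_{a':\pi_{ji}(a')=z}h_{ja'}\Big)^2 .
$$
Omitting the dropped pairs and expanding the remaining squares gives
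$$
\|Wh\|_2^2\ge\{1-o(1)\}\|h\|_2^2+h^TUh-h^TVh, \tag{A12}
$$
where $U$ and $V$ are symmetric matrices indexed by $J$ with zero diagonal. The matrix $U$ has one block $U_i$ for each group. Its entry at labels $a\ne a'$ is $(s-1)^{-1}$ times the number of kept pairs $\{i,j\}$ with $\pi_{ij}(a)=\pi_{ij}(a')$. An entry of $V$ is $(s-1)^{-1}$ if the two nodes match and their pair of groups is kept, and is zero otherwise.

By (ii), the entries of $U$ lie between $0$ and $2r/(s-1)$. For a light group, $\|U_i\|_2\le2rs^{1/3}/(s-1)=o(1)$. For a heavy group, (A11) bounds the sum of the entries of $U_i$, so
$$
\|U_i\|_F^2\le\frac{2r}{s-1}\cdot\frac{48r\,m_i^2}{M(s-1)}=O(r^2/M)=o(1).
$$
Thus $\|U\|_2=o(1)$.

*Step* III (false matches are rare). We show that only $o(s^2)$ of the matches recorded in $V$ involve a false node.

By the fiber bound in Step I, any node has at most
$$
\sum_{i\text{ heavy}}(1+m_i/M)\le\bar ms^{-1/3}+\bar m/M=o(s)
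$$
recorded matches with nodes of heavy groups. These account for $o(s^2)$ matches in total.

Now consider the arcs of (iii) between nodes of $J$ in light groups. Call a node *popular* if it is the head of at least $\bar m/\log s$ such arcs. A light group contains at most $s^{1/3}$ nodes. So the tails of a popular node form at least
$$
(\bar m/\log s-r_0s^{1/3})^{r_0}\ge\{\bar m/(2\log s)\}^{r_0}
$$
ordered $r_0$-tuples from distinct groups. There are at most $\bar m^{r_0}$ such tuples altogether. By (iii), the common heads of any one tuple lie in fewer than $r$ groups, so there are at most $rs^{1/3}$ of them. The number of popular nodes is therefore at most
$$
rs^{1/3}(2\log s)^{r_0}=s^{1/3+o(1)},
$$
where we used (1). The number of arcs is at most $\bar m^2/\log s+\bar ms^{1/3+o(1)}=o(s^2)$, as claimed.

All true nodes match by (i), and only $o(s^2)$ pairs of groups were dropped. Hence $V-\mathbf 1_S\mathbf 1_S^T/(s-1)$ has $o(s^2)$ nonzero entries, each of absolute value $(s-1)^{-1}$. Its Frobenius norm is $o(1)$, and so $\|V-\mathbf 1_S\mathbf 1_S^T/s\|_2=o(1)$. With (A12), this proves (A8).

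*Step* IV (the common factor). Let $h$ be an $m$-sparse unit vector whose support contains $s'$ signals, and let $z=|\mathbf 1^Th|$. On the support of $h$, the vector $\mathbf 1_S-(s'/m)\mathbf 1$ has squared norm at most
$$
s'(1-s'/m)^2+(m-s')(s'/m)^2=s'(1-s'/m)\le s(1-s/m),
$$
because $s'\le s\le m/2$. Hence $|\mathbf 1_S^Th|\le\{s(1-s/m)\}^{1/2}+z$. Using $2zs^{-1/2}\le s^{-1/4}+z^2s^{-3/4}$, we obtain
$$
(\mathbf 1_S^Th)^2/s\le1-s/m+s^{-1/4}+2z^2s^{-3/4}.
$$
Together with (3) and (A8), this yields
$$
h^T\Sigma h\ge s/m-o(1)+(\eta-2s^{-3/4})z^2\ge1/K-o(1).\qquad\square
$$

*Proof of Theorem 2.* Suppose that a procedure achieves (a) or (b) for some large $s$. We use it to solve admissible formulas, contradicting (H). Below, $C_s$ denotes constants that may depend on $s$ and on the procedure, but not on $N$.

Build the label system and suppose (i)–(iv) hold. Since $\kappa<1/K$, Proposition 3 shows that for large $s$ every regression (2) whose predictors include the $s$ true nodes satisfies Condition 1.

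The quantities in (3) are rational and can be computed exactly. Rounded observations from (2) can be simulated with polynomial overhead and exponentially small total variation error, by carrying extra digits. The simulation therefore reduces the success probabilities in (a) and (b) by a factor of at most two. Formulas (2) and (3) can be evaluated even if a true node has been lost. In that case the procedure has no guarantee, and we stop it at its time bound.

*Step* I (retention). We maintain a pool of groups, each with a list of at most $L_t$ labels. Call the pool *valid* if every list contains the true label. Initially the pool has all $g$ groups with their full label sets, and $L_0=L$.

One round proceeds as follows. For every set of $s$ groups in the pool, form the regression on their lists, padded with dummies to dimension $p_t=sL_t$. Run the procedure $n_t=\lceil2gp_t^{1-\delta}\rceil$ times on it, with independent data. The new list of a group consists of those of its labels that were returned in any run of the round. Its size is at most
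$$
L_{t+1}:=2^gn_t\le C_sL_t^{1-\delta}.
$$
Finally, remove $s$ uniformly chosen groups from the pool.

Suppose the pool was valid. For a given set of $s$ groups, the probability that no run returns a true node is at most $\exp(-n_tp_t^{-1+\delta}/2)\le e^{-g}$. There are at most $2^g$ such sets. So, with probability at least $1/2$, every set produces a true node. In that case fewer than $s$ groups lose their true label, since any $s$ groups that did would form a set that produced none. With probability at least $2^{-g}$, all of them are among the removed groups. A round thus preserves validity with probability at least $2^{-g-1}$.

Perform $\tau=\lceil\delta^{-1}\log s\rceil$ rounds. For large $s$, at least $g-\tau s\ge s\ge r_0$ groups remain. Each $p_t$ is at most $C_sL$ and tends to infinity with $N$, so the guarantee in (a) applies. At the end,
$$
L_\tau\le C_sL^{(1-\delta)^\tau}\le C_sL^{1/s}.
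$$
Take $r_0$ of the remaining groups and try all choices of one label from each. There are at most $C_sL$ choices. For each, apply the decoding in (iv) and check the result against the formula. If the pool is valid, the satisfying assignment is found.

The overall success probability is at least $2^{-1-(g+1)\tau}$, which does not depend on $N$. Repeating the whole construction $C_s$ times raises it to $1/2$.

*Step* II (screening). Start from $s$ groups with their full label sets, so that $p\le sL$. Apply the procedure, delete the predictors it discards, and repeat with fresh data. Stop when the dimension falls below the constant from which (b) is guaranteed. As long as no signal has been deleted, the current regression is again of the form (2).

There are at most $1+\delta^{-1}\log(sL)$ applications. Each keeps all signals with conditional probability at least $\delta/2$. All signals therefore survive with probability at least $(sL)^{-C(\delta)}$, where $C(\delta)$ depends only on $\delta$. Exhaustive search among the boundedly many survivors, followed by (iv), then finds the assignment. Repeating the construction $O\{(sL)^{C(\delta)}\}$ times gives success probability at least $1/2$.

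*Step* III (running time). In both cases the total time is at most $C_sL^{C_2\sqrt{\log s}}$, with $C_2$ independent of $s$. By (1) and the definition of $L$,
$$
\frac{\sqrt{\log s}\,\log L}{N}=O\Big\{\frac{\log\log s}{(\log s)^{1/6}}\Big\}
$$
for large $N$. The right side tends to zero as $s\to\infty$. For $s\ge s_0$ the running time is therefore $O(2^{c_0N})$, which contradicts (H). $\square$
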